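# Random Contraction Is Optimal in One Pass up to Polylogarithmic Factors, and What More Memory Can Buy

Claude

*Autonomous unpublished manuscript*

**Abstract** One trial of Karger's Contraction Algorithm can be carried out in a single pass over the edges with $O(n\log n)$ bits of memory, and it returns a min-cut with probability $\Omega(n^{-2})$. We show that when the edges arrive in worst-case order, no one-pass algorithm with near-linear memory improves on this probability by more than a polylogarithmic factor. We go on to determine, up to such factors, the best success probability attainable with $S$ bits, for $n\operatorname{polylog} n\le S\le n^2/\operatorname{polylog} n$. For minimum $r$-way cuts of simple graphs, with $r\ge2$ fixed, it is $(S/n^2)^r$. For min-cuts of graphs with polynomially bounded integer weights, it is $S/n^3$. The weighted algorithm rests on a new theorem about the number of near-minimum cuts.

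## 1 Introduction

The Contraction Algorithm [Kar93] merges the endpoints of random edges until two vertices are left. A given min-cut survives with probability at least $\binom n2^{-1}$, and Karger asked whether a cleverer choice of edges could raise the success probability. The cycle shows that no algorithm can do better for *every* min-cut. It says nothing about the chance of finding *some* min-cut, which an unrestricted algorithm does with certainty. To obtain a limit, we must decide which feature of a trial to preserve. We preserve its economy: a trial can look at each edge once and remember only a spanning tree.

A *one-pass algorithm* knows the $n$ vertices of a connected graph and reads the edges once, in an arbitrary order. It keeps $S$ bits from one edge to the next and outputs a partition after the last edge. Its running time is unrestricted, and its random bits are free.

An *$r$-way cut* is a partition of the vertices into $r$ nonempty parts. Its weight is the total weight of the edges between parts. Let $P_r(n,S)$ be the best worst-case probability with which a one-pass algorithm outputs a minimum $r$-way cut of a *simple* graph, meaning one without weights or parallel edges. Let $P_w(n,S)$ be the same quantity for min-cuts ($r=2$) of *weighted* graphs. Weights are positive integers with total at most $n^a$, for a fixed $a\ge5$.

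Throughout, $r$ is fixed and $n$ is large. Constants may depend on $r$ and $a$, and a tilde hides powers of $\log n$.

**1.1 Previous Work.** Karger also applied his algorithm to $r$-way cuts. Gupta, Harris, Lee and Li [GHLL22] sharpened the analysis to a success probability of $\Omega(n^{-r})$. Limitations are known for particular families of contraction algorithms. Karger and Williamson [KW21] treat branching rules for the recursive version, and Jenner, Fita Sanmartín and Hamprecht [JFH21] treat extensions to $s$-$t$ cuts and normalized cuts.

The closest lower bound is due to Zelke [Zel11], who showed that solving the min-cut problem exactly in one pass takes $\Omega(n^2)$ bits. That bound concerns algorithms which usually succeed. To our knowledge, no earlier result excludes a success probability of $1/n$ with near-linear memory.

The problem becomes easier if any of our requirements is relaxed. One pass and $\tilde O(n/\epsilon)$ bits give a $(1+\epsilon)$-approximation [DGL+25], even when edges can be deleted [LNSW26]. With $\tilde O(n)$ bits, an exact min-cut of a simple graph can be found in two passes [RSW18, AD21], or in one if the order is random [DGL+25]. For weighted graphs, $O(\log n)$ passes suffice [MN20], and passes can be traded for memory [KK25].

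| success probability in one pass | simple graphs, $r$-way cut | weighted graphs, min-cut |
|---|---|---|
| contraction, $O(n\log n)$ bits | $\Omega(n^{-r})$ [Kar93, GHLL22] | $\Omega(n^{-2})$ [Kar93] |
| new limit on all algorithms | $O\big((S\log^5n/n^2)^r\big)$ | $O(S\log^7n/n^3)$ |
| new algorithm | $\Omega\big((S/(n^2\log^2n))^r\big)$ | $\Omega(S/(n^3\log^2n))$ |

Figure 1: Bounds for $n\operatorname{polylog}n\le S\le n^2/\log^9n$

**1.2 New Results.** Our main results are the limits in Figure 1. With near-linear memory they show that the Contraction Algorithm is optimal among one-pass algorithms, up to polylogarithmic factors, for every fixed $r$. This holds even on simple graphs, and even against algorithms which make no use of contraction. On weighted graphs, as many as $n^2/\log^9n$ bits still leave the success probability below $1/n$, although $O(n^2\log n)$ bits would hold the entire input.

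Section 2 reviews contraction in one pass. Section 3 analyzes two guessing games, and Section 4 builds the hard graphs from them.

The remaining sections show that both limits are attained up to polylogarithmic factors. Section 5 handles simple graphs. Section 6 bounds the number of cuts that a certain summary of a weighted graph cannot tell from a min-cut. It then derives a deterministic one-pass algorithm that lists $\tilde O(n^3/S)$ cuts, one of which is minimum.

## 2 Contraction in One Pass

We use the following known bound.

LEMMA 2.1. *Let $\tau=8r^2+2r$ and $0\le\alpha\le1$. Suppose a multigraph on $n\ge\tau$ vertices has minimum $r$-way cut value $\lambda$, and $J$ is a set of at most $\alpha\lambda$ edges. Then random contraction to $\tau$ vertices avoids $J$ with probability $\Omega(n^{-\alpha r})$.*

For $r\ge3$ this follows from Lemma 17 of [GHLL22], also stated as Lemma 4.1 of [HL22]. For $r=2$ it follows from Karger's product $\prod_{i>\tau}(1-2\alpha/i)$.

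The next lemma comes from Karger's observation that a trial is a run of Kruskal's algorithm.

LEMMA 2.2. *One pass with $O(n\log n)$ bits can record enough to run the Contraction Algorithm afterwards. It can be run on the input graph, or on any graph formed from it by merging vertices independently of the record. Success probabilities drop by at most a factor of 2.*

*Proof.* Regard weights as edge multiplicities. Give each edge a random score from a polynomial range, large enough that with probability at least $1/2$ there are no ties. Given that there are none, the order of the scores is uniform.

Maintain a minimum spanning forest by discarding the highest edge of any cycle that forms. The ends of a discarded edge are joined by edges of lower score, and this remains true after any merging. So when we contract in order of score, each discarded edge would have been a loop by the time its turn came. ∎

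COROLLARY 2.1. *One pass with $O(n\log n)$ bits finds a minimum $r$-way cut of a weighted graph with probability $\Omega(n^{-r})$.*

*Proof.* Contract to $\tau$ vertices and partition them at random. ∎

## 3 Two Guessing Games

Fix $h=\lceil\log_2n\rceil$ and $t=h^2$. In this section $S\ge n$ and $2\le N\le n$, so $N^{1/h}\le2$ and $N^2\le2^S$.

A *game* consists of an array $X$ of independent bits and, independently of $X$, a random list $Q=(q_1,\dots,q_N)$ of disjoint sets of positions. The $q_i$ have a common distribution and a common size $d$. Each bit is zero with probability $N^{-1/d}$.

Call $q_i$ *clear* if $X$ is zero throughout it. Given $Q$, the sets are clear independently, each with probability $1/N$. Hence exactly one is clear with probability $(1-1/N)^{N-1}\ge1/e$.

A player sees $X$ and retains an $S$-bit message $\sigma=f(X)$. The player then sees $Q$ and names an index, winning if that set is clear. The *value* of the game is the largest possible probability of winning. A blind guess achieves $1/N$, and we want games in which memory improves on this by only a constant factor.

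Let $Y$ be the bitwise OR of $h$ independent copies of $X$. For a fixed array $y$, let $\phi(y)$ be the probability that $y$ is zero throughout $q_1$.

LEMMA 3.1. *If $\Pr[\phi(Y)>(K/N)^h]\le e^{-2hS}$, then the game has value at most $(2K+3)/N$.*

*Proof.* Messages of probability less than $2^{-S}/N$ have total probability at most $1/N$. Fix any other message $\sigma$, and let $\pi(q)$ be the probability, given $\sigma$, that $X$ is zero throughout $q$.

Let $Y_\sigma$ be the OR of $h$ independent samples of $X$ conditioned on $\sigma$. Then $E[\pi(q_1)^h]=E[\phi(Y_\sigma)]$. Conditioning the $h$ samples multiplies the probability of any event by at most $(2^SN)^h$. Therefore
$$E[\pi(q_1)^h]\le (K/N)^h+(2^SN)^he^{-2hS}\le\frac{K^h+1}{N^h}\le\Big(\frac{K+1}N\Big)^h .$$
Given $\sigma$, the player wins with probability at most
$$E\big[\max_i\pi(q_i)\big]\le\big(N\,E[\pi(q_1)^h]\big)^{1/h}\le\frac{2(K+1)}N. \qquad ∎$$

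**3.1 The Block Game.** Here $X$ consists of $Nt$ matrices, each $k\times k$. To form $Q$, divide the matrices at random into $N$ groups of $t$, and choose one uniformly random entry from every matrix. The set $q_i$ consists of the entries chosen in group $i$.

The next lemma is in the spirit of Nisan and Zuckerman's result that sampling preserves entropy rate [NZ96]. Here we need the guessing probability to within a constant factor.

LEMMA 3.2. *If $Nk^2\ge4hS$, the block game has value $O(1/N)$.*

*Proof.* Each of the $Ntk^2$ bits of $Y$ is zero with probability $\rho=N^{-1/h}\ge1/2$. By Hoeffding's inequality, the fraction of zeros is at most $\rho+1/(2h)\le\rho(1+1/h)$, except with probability $e^{-Nk^2/2}\le e^{-2hS}$.

Now $\phi(Y)$ is the average, over all sets of $t$ matrices, of the product of their fractions of zeros. By Maclaurin's inequality this is at most the $t$-th power of the overall fraction. So outside the exceptional event, $\phi(Y)\le\rho^t(1+1/h)^t\le(e/N)^h$. Apply Lemma 3.1. ∎

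**3.2 The Rectangle Game.** Here $X$ is a single $m\times m$ matrix, where $m=Nt\le n$. Divide the rows at random into groups $R_1,\dots,R_N$ of size $t$. Independently choose one random set $T$ of $t$ columns, and put $q_i=R_i\times T$.

LEMMA 3.3. *If $m^2\ge16h^8S$, the rectangle game has value $O(1/N)$.*

*Proof.* A bit of $Y$ is zero with probability $\rho=N^{-h/t^2}$, and $\rho^t\ge1/2$. Put $\gamma=h^{-3}$. Call a matrix *balanced* if, in every submatrix with at least $m/2$ rows and at least $m/h$ columns, the fraction of zeros is at most $\rho(1+\gamma)$. Hoeffding's inequality and a union bound show that $Y$ is unbalanced with probability at most
$$4^m e^{-m^2/(4h^7)}\le e^{2m-4hS}\le e^{-2hS}.$$

Fix a balanced $y$ and draw the columns of $T$ one at a time. Let $z_j$ be the fraction of rows that are zero in the first $j$ columns drawn. Call step $j$ *bad* if $z_{j-1}\ge1/2$ and $z_j>\rho(1+\gamma)z_{j-1}$.

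By balance, fewer than $m/h$ columns would make a given step bad, while at least $m/2$ columns remain to be drawn. So each step is bad with conditional probability at most $2/h$. The number $B$ of bad steps therefore satisfies $E[2^B]\le(1+2/h)^t\le e^{2h}$.

We always have $z_t\le\rho^{t-B}(1+\gamma)^t$. If $z_t<1/2$, this holds because $\rho^t\ge1/2$. Otherwise it follows by multiplying the ratios $z_j/z_{j-1}$, each of which is at most 1.

Given $T$, all $t$ rows of $R_1$ are zero on $T$ with probability at most $z_t^t$. Hence
$$\phi(y)\le E[z_t^t]\le\rho^{t^2}(1+\gamma)^{t^2}E[2^B]\le(e^3/N)^h .$$
Apply Lemma 3.1. ∎

**3.3 Several Games in Sequence.**

LEMMA 3.4. *Consider independent games of values $\omega_1,\dots,\omega_r$. A deterministic player is shown $X_1,Q_1,\dots,X_r,Q_r$ in this order, retains $S$ bits after each, and finally names one index per game. The player wins all the games with probability at most $\omega_1\cdots\omega_r$.*

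*Proof.* We use induction on $r$, the case $r=1$ being the definition of value. Let $\sigma$ be the memory after $Q_{r-1}$. Let $\mu(\sigma)$ be the largest probability, given $\sigma$, with which a fixed tuple of indices wins the first $r-1$ games. By induction, $E[\mu(\sigma)]\le\omega_1\cdots\omega_{r-1}$.

Condition on $\sigma$. The last game keeps its distribution, so it is won with probability at most $\omega_r$. Now condition also on $(X_r,Q_r)$. This fixes all the answers and the outcome of the last game, but reveals nothing more about the earlier games. They are all won with probability at most $\mu(\sigma)$. The overall probability is thus at most $\omega_rE[\mu(\sigma)]$. ∎

## 4 Limits on the Success Probability

Our hard graphs are cycles in disguise. Each is a ring of highly connected *beads*, and a pair of consecutive beads is called a *link*. The edges that determine the lightest links arrive before the algorithm learns which vertices share a bead.

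The *lift* of a 0-1 matrix has vertices $u,u'$ for each row $u$ and vertices $v,v'$ for each column $v$. A zero in position $(u,v)$ gives the edges $uv$ and $u'v'$. A one gives $uv'$ and $u'v$.

The lift of a $k\times k$ matrix $X$ is simple and $k$-regular, so the number of edges leaving $\{u,v\}$ is
$$2(k-1)+2X_{uv}. \tag{1}$$
The idea of reading a single adjacency from a cut value in this way goes back to Zelke [Zel11].

**4.1 Simple Graphs.**

THEOREM 4.1. *For fixed $r\ge2$ and $S\ge n$, we have $P_r(n,S)=O\big((S\log^5n/n^2)^r\big)$.*

*Proof.* Put
$$\nu=\frac n{(2r^2+4r)t},\qquad k=\Big\lceil\frac{8hS}\nu\Big\rceil,\qquad N=\Big\lfloor\frac\nu k\Big\rfloor .$$
Then $k\ge2$ and $k/\nu=O(S\log^5n/n^2)$. If $N<2$, then $k/\nu>1/2$ and there is nothing to prove. Otherwise $Nk\ge\nu/2$, so $Nk^2\ge4hS$ and $1/N\le2k/\nu$. It suffices to prove a bound of $O(N^{-r})$.

Form a ring of $rN$ beads. Each bead has a *hub*, which is a clique on $D=2rtk$ fixed vertices. To *attach* a vertex to a bead is to join it to the whole hub.

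Divide the links into $r$ runs of $N$, and take an independent block game for each run. Add the lift of every matrix to the graph. Suppose a matrix lies in group $i$ and its chosen entry is $(u,v)$. Attach $u$ and $v$ to the second bead of the $i$-th link of its run, and attach the rest of its lift to the first bead of that link.

This uses $rN(4tk+D)\le n$ vertices. Attach any spare vertices to one fixed bead. The graph is simple and connected, and all edges between beads lie across links. By (1), link $i$ of a run carries $2t(k-1)+2o_i$ edges, where $o_i$ is the number of ones in $q_i$.

With probability at least $e^{-r}$, each game has exactly one clear set. Suppose this happens. Breaking the $r$ corresponding links gives an $r$-way cut of weight $2rt(k-1)<D$.

We claim that this is the only minimum $r$-way cut. A partition that splits a hub also splits the $(D+1)$-clique formed by the hub and an attached vertex, so it costs at least $D$. Separating an attached vertex from an unsplit hub costs $D$ as well. Any other $r$-way cut keeps the beads whole and so breaks at least $r$ links. The $r$ clear links are strictly lighter than the rest, which proves the claim.

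Present the fixed edges first. Then, game by game, present the lifts, which depend only on $X$, followed by the attachments, which depend only on $Q$. Since the hubs are fixed, the minimum cut by itself identifies every clear set.

Suppose an algorithm succeeds with probability $P$ on every input. For some setting of its random bits, it then wins all $r$ games with probability at least $Pe^{-r}$. Lemmas 3.2 and 3.4 give $P=O(N^{-r})$. ∎

Together with Corollary 2.1, this gives the following.

COROLLARY 4.1. *For fixed $r$, no one-pass algorithm with $\tilde O(n)$ bits exceeds the $\Omega(n^{-r})$ guarantee of the Contraction Algorithm by more than a polylogarithmic factor, even on simple graphs.*

The time-processor tradeoff in Section 5.2 of [Kar93] stops contracting at $s$ vertices, where a min-cut survives with probability $\Omega((s/n)^2)$. This too is nearly the best possible in one pass.

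COROLLARY 4.2. *Suppose a one-pass algorithm with $\tilde O(n)$ bits merges the vertices of any simple graph into at most $s$ sets, preserving some min-cut with probability at least $P$. Then $P=\tilde O((s/n)^2)$.*

*Proof.* Use Lemma 2.2 to finish with a trial on the merged graph. This finds a min-cut with probability $\Omega(P/s^2)$, and Theorem 4.1 applies. ∎

**4.2 Weighted Graphs.** In the ring above, each run offers about $n^2/S$ choices. Weights allow one of the two runs to offer nearly $n$ choices, even when $S$ is close to $n^2$.

THEOREM 4.2. *For $n\le S\le n^2/\log^9n$, we have $P_w(n,S)=O(S\log^7n/n^3)$.*

*Proof.* Take $N$ and $k$ as in Theorem 4.1 with $r=2$. In the stated range, $N\ge2$. Put
$$N'=\Big\lfloor\frac n{10t}\Big\rfloor,\qquad m=N't,\qquad\Gamma=5m^2,\qquad\Lambda=2\Gamma t(k-1).$$
Since $m=\Omega(n)$, we have $m^2\ge16h^8S$ for large $n$.

A hub is now a single vertex, and a vertex is attached by one edge of weight $2\Lambda+2\Gamma$. The ring consists of a *coarse* run of $N$ links and a *fine* run of $N'$ links.

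The coarse run is built from a block game as before, with weight $\Gamma$ on each lift edge. Its $j$-th link has weight $\Lambda+2\Gamma o_j$.

The fine run has beads $0,\dots,N'$, and its link $i$ joins beads $i-1$ and $i$. Take an independent rectangle game with $N'$ sets, and add the lift of its matrix with unit weights. Attach the vertices of this lift as follows.

- For each row $u\in R_i$, attach $u$ to bead $i-1$ and $u'$ to bead $i$.
- For each column $v\in T$, attach $v$ to bead $0$.
- Attach all other column vertices, including every $v'$, to bead $N'$.

We count the edges of this lift between beads $0,\dots,i-1$ and beads $i,\dots,N'$. Suppose row $u$ has $o$ ones in the columns $T$. Then $u$ has $t-o$ neighbors in bead $0$ and $m-t+o$ in bead $N'$. For $u'$ the two numbers are $o$ and $m-o$.

So a row of $R_j$ contributes $2m-t$ edges if $j<i$, $t$ edges if $j>i$, and $m-t+2o$ edges if $j=i$. The total is $\beta_i+2o_i'$, where $o_i'$ is the number of ones in $R_i\times T$ and
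$$\beta_i=t\big[(i-1)(2m-t)+(m-t)+(N'-i)t\big]\le2m^2 .$$
Note that $\beta_i$ does not depend on the game. Join the two hubs of fine link $i$ by an edge of weight $\Lambda+\Gamma-\beta_i$.

Each run uses at most $n/2$ vertices, and spare vertices are attached to one fixed bead. The total weight is $O(n^4)$.

With probability at least $e^{-2}$, each game has exactly one clear set. Breaking the two corresponding links then gives a cut of weight $2\Lambda+\Gamma$. A cut that splits a bead is heavier. Every other cut breaks at least two links, and there are three cases.

- It breaks two or more fine links. Their hub edges alone weigh at least $2(\Lambda+\Gamma-2m^2)>2\Lambda+\Gamma$.
- It breaks no fine link. Then it breaks at least two coarse links, at most one of them clear, and weighs at least $2\Lambda+2\Gamma$.
- It breaks exactly one fine link $i$, and some coarse link $j$. These account for weight $2\Lambda+\Gamma+2o_i'+2\Gamma o_j$, and any further coarse link adds to it.

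Thus the min-cut is unique and identifies both clear sets. Order the edges as in Theorem 4.1. Lemmas 3.2, 3.3 and 3.4 bound the success probability by $O(1/(NN'))=O(S\log^7n/n^3)$. ∎

## 5 A Matching Algorithm for Simple Graphs

Suppose we have $O(kn\log n)$ bits. If the optimum is less than $k$, the sparse certificates of Nagamochi and Ibaraki [NI92] find it. Otherwise nearly all degrees are large, and the star contraction of Apers et al. [AEG+22] shrinks the graph to $\tilde O(n/k)$ vertices.

Star contraction tends to swallow the singleton parts of the optimum. Following He and Li [HL22], we call these parts *islands*, and we first seek the lighter partition in which they have been absorbed. What remains is to recover the islands without a second look at the graph.

THEOREM 5.1. *For fixed $r\ge2$ there is a constant $C$ such that $P_r(n,S)=\Omega\big((S/(n^2\log^2n))^r\big)$ whenever $Cn\log n\le S\le n^2$.*

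*Proof.* Take $k=\Theta(S/(n\log n))$ and $p=20r^2\ln n/k$. If $p>1$, Corollary 2.1 already gives the bound. Otherwise choose a set $R$ containing each vertex independently with probability $p$, and a uniformly random set $K$ of $k$ vertices.

During the pass we store the following, making all random choices independently:

- $k$ forests, with each edge placed in the first forest where it closes no cycle, or discarded if there is none;
- the degree $d_v$ of each vertex $v$;
- for each $v$, a uniformly random neighbor $f(v)$ in $R$, if one exists, and a uniformly random neighbor $g(v)$;
- the record of Lemma 2.2;
- all edges that meet $K$.

This takes $O(kn\log n)$ bits.

The ends of a discarded edge are connected in every forest. So a partition that cuts fewer than $k$ forest edges cuts no discarded edge. If the union of the forests has an $r$-way cut of weight less than $k$, its minimum $r$-way cut is therefore optimal, and we output it.

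Otherwise the optimum $\lambda$ is at least $k$, and we apply Figure 2. There, a vertex is *ordinary* unless it is among the $r-2$ vertices of least degree. An ordinary vertex $v$ has $d_v\ge\lambda/(r-1)$, since isolating it along with those $r-2$ vertices gives an $r$-way cut.

> 1. Merge each ordinary $v\notin R$ with $f(v)$, if $f(v)$ exists.
> 2. Contract at random to at most $\tau$ vertices, and choose a uniformly random partition of them.
> 3. For each ordinary $v$ that this partition separates from $g(v)$, make $v$ a singleton part with probability $1/2$.
> 4. Output the lightest $r$-way cut, if any, obtainable by making further vertices of $K$ singletons.

Figure 2: Finishing After the Pass

Step 4 can be done exactly, because its candidates differ only in edges that meet $K$.

Fix a minimum $r$-way cut $\Pi$. An *island* is an ordinary vertex that forms a part of $\Pi$ by itself. Its *home* is a part containing the largest number of its neighbors. That number is at least $d_v/r>1$, so a home is never a singleton. Let $\Pi_0$ be the partition obtained by moving every island into its home.

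Let $c_v$ be the number of edges from $v$ to other parts of $\Pi_0$. For ordinary vertices,
$$c_v\le(1-1/r)\,d_v,\qquad\sum_{v\text{ ordinary}}c_v/d_v\le2r. \tag{2}$$
The first inequality holds for islands by the choice of home. It holds for the other ordinary vertices because moving one of them to another part cannot improve $\Pi$. The second follows from $\sum c_v\le2\lambda$.

Call an island *deep* if it has at least $\lambda/r$ neighbors in its home, and *shallow* otherwise. If there are $j$ deep islands, then $\Pi_0$ has weight at most $(1-j/r)\lambda$. A shallow island has $c_v\ge d_v-\lambda/r-r\ge d_v/(2r)$.

We now follow the four steps.

*Step 1.* By Chernoff bounds, the following hold with probability $1-o(1)$. The set $R$ has size at most $2pn$. Each ordinary $v$ has between $pd_v/2$ and $2pd_v$ neighbors in $R$, and at least $pd_v/(2r)$ of them lie in its own part of $\Pi_0$.

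Let $c_v^R$ be the number of its neighbors in $R$ that lie in other parts. By (2) and Markov's inequality, $\sum c_v^R/(pd_v)\le4r$ with probability at least $1/2$.

Fix an $R$ with all these properties, and let $x_v$ be the probability that $\Pi_0$ separates $v$ from $f(v)$. Then $x_v\le1-1/(4r)$ and $\sum x_v\le8r$. Since $1-x\ge e^{-x/(1-x)}$, we get $\prod(1-x_v)\ge e^{-32r^2}$. So with constant probability, Step 1 preserves $\Pi_0$ and leaves at most $2pn+r$ vertices.

*Step 2.* Merging cannot decrease the minimum $r$-way cut value. Lemma 2.1, with $\alpha=1-j/r$, shows that this step produces $\Pi_0$ with probability $\Omega((pn)^{-(r-j)})$.

*Step 3.* Given $\Pi_0$, each ordinary $v$ becomes a singleton independently with probability $c_v/(2d_v)$. By (2), the vertices selected are exactly the shallow islands with probability at least $(4r)^{-r}e^{-2r}$.

*Step 4.* With probability $\Omega((k/n)^j)$, all deep islands lie in $K$. Then $\Pi$ is a candidate, so the output is optimal.

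The product of these four probabilities is $\Omega((k/(n\log n))^r)$. ∎

## 6 A Matching Algorithm for Weighted Graphs

In a weighted graph we will store part of the weight exactly and the rest approximately. We arrange that the approximate part is thinly spread at every vertex, and we show that such weight can leave only a limited number of cuts in doubt.

For a weight function $w$, write $w(A)$ for the weight leaving the vertex set $A$, and $w(A,B)$ for the weight between disjoint sets $A$ and $B$. Let $c$ be the min-cut value of $w$.

Let $\ell$ be another integer weight function, with $0\le\ell\le w$ on every edge. Call $\ell$ *$k$-spread* if each edge carries at most a $1/k$ fraction of the $\ell$-degree of each of its ends. Call a cut $A$ *doubtful* if
$$w(A)<c+\ell(A)/24 .$$
A doubtful cut has $\ell(A)\ge1$ and $w(A)<1.1c$.

**6.1 Counting Doubtful Cuts.** We first sort small cuts into groups of similar ones, using tree packing as in [Kar00].

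LEMMA 6.1. *Let $1\le s\le n$. In any family of cuts of weight at most $1.1c$, at least $2/5$ of the members can be placed in $O((n/s)^2)$ groups with the following property. For a suitable choice of sides, the members of each group agree outside some set $Z$ of at most $4s$ vertices.*

*Proof.* Doubling all weights gives a $2c$-edge-connected multigraph, which contains $c$ edge-disjoint spanning trees [NW61]. A cut in the family meets every tree, and it meets them at most $2.2c$ times in all. So it meets at least $2/5$ of the trees at most twice. Hence some tree is met at most twice by at least $2/5$ of the family. We group these cuts.

Root this tree and number the vertices in preorder. The vertices below a tree edge $e$ form an interval $I_e$, and any two such intervals are nested or disjoint. Divide the numbering into $b=\lceil n/s\rceil$ consecutive windows of at most $s$ vertices. The *type* of $e$ is the pair $(x,y)$ of windows that contain the first and last vertices of $I_e$.

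No two types satisfy $x<x'<y<y'$. So the types with $x<y$ are the edges of an outerplanar graph on $b$ points, and there are at most $3b$ types in all.

Each of our cuts has a side of the form $I_e$ or $I_e\triangle I_{e'}$. Group the cuts by the types of these one or two edges, and let $Z$ be the union of the windows named in those types. Outside $Z$, the types determine the side. ∎

Two sets *cross* if all four regions of their Venn diagram are nonempty. The next lemma is the only place where spreading is used. Its first two paragraphs are standard arguments about near-minimum cuts (compare [Ben95]).

LEMMA 6.2. *Let $\ell$ be $k$-spread, with $k\le n$. Let $A_1,A_2,A_3$ be doubtful cuts that agree outside a set $Z$ of at most $k/4$ vertices. If $L\le\ell(A_i)<2L$ for all three, then they do not cross pairwise.*

*Proof.* Suppose they do. Label each vertex by its membership pattern in $\{0,1\}^3$. If all four patterns of even parity occurred, their classes would be four cuts of total weight at least $4c$. But no edge leaves more of these classes than it does of the sets $A_i$, so the total is less than $3.3c$. Hence some even pattern is missing, and likewise some odd pattern.

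These two patterns cannot differ in just one coordinate, since the other two sets cross. So they are complementary. They are not $000$ and $111$, because one of those occurs outside $Z$. After renumbering, we may assume that $010$ and $101$ are missing.

For any two of our sets $A$ and $B$, we have
$$w(A)+w(B)=w(A\cap B)+w(A\cup B)+2w(A\setminus B,\,B\setminus A).$$
The left side is less than $2c+L/6$, so $w(A\setminus B,B\setminus A)<L/12$. The same holds with $B$ replaced by its complement. Thus the edges cut by both $A$ and $B$ weigh less than $L/6$.

It follows that the edges cut by $A_2$ alone have $\ell$-weight more than $2L/3$. The ends of such an edge have patterns $x0z$ and $x1z$, and the missing patterns force $x\ne z$. So both ends lie in $U=A_1\triangle A_3\subseteq Z$. The $\ell$-weight $\mu$ of the edges inside $U$ therefore exceeds $2L/3$.

Since $\ell$ is $k$-spread and $|U|\le k/4$, each vertex sends at most a quarter of its $\ell$-degree into $U$. Summing over $U$ gives $2\mu\le(2\mu+\ell(U))/4$, so $\ell(U)\ge6\mu>4L$. But $\ell(U)\le\ell(A_1)+\ell(A_3)<4L$, a contradiction. ∎

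THEOREM 6.1. *Let $w$ be a connected graph with polynomially bounded integer weights. If $\ell\le w$ is an integer $k$-spread weight function and $16\le k\le n$, then there are $O(n^2\log n/k)$ doubtful cuts.*

*Proof.* Apply Lemma 6.1 to the doubtful cuts, with $s=\lfloor k/16\rfloor$. Split each of the $O((n/k)^2)$ groups into $O(\log n)$ classes according to $\lfloor\log_2\ell(A)\rfloor$. By Lemma 6.2, no class contains three pairwise crossing sets.

Within a class, each vertex outside $Z$ belongs to all of the sets or to none. Keeping one vertex of each kind that occurs preserves both distinctness and crossing, and leaves a ground set of size at most $k/4+2$.

Fleiner [Fle01] proved that a family of subsets of an $M$-element set with no three pairwise crossing members has size at most $10M$. So each class contains $O(k)$ cuts. The grouped cuts thus number $O(n^2\log n/k)$, and they are at least $2/5$ of all doubtful cuts. ∎

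**6.2 The Algorithm.** We use a standard streaming cut sparsifier. For a stream of polynomial total weight $\ell$, a deterministic one-pass algorithm with $n\log^{O(1)}n$ bits computes estimates satisfying
$$\tfrac{24}{25}\,\ell(A)\le\tilde\ell(A)\le\ell(A)\qquad\text{for all }A.$$
It is obtained by repeatedly merging and reducing the sparsifiers of [BSS12]; see [McG14].

To decide which weight is sent to the sparsifier, we adapt the frequent-items algorithm of Misra and Gries [MG82] to graphs. The procedure of Figure 3 keeps a table $H$ of exact weights.

> for each arriving edge
> - add its weight to $H$
> - while the edges of positive weight in $H$ contain a subgraph $F$ in which every vertex has at least $k$ neighbors
>   - let $\delta$ be the least weight in $H$ of an edge of $F$
>   - move weight $\delta$ from every edge of $F$ to the sparsifier

Figure 3: Separating the Spread Weight

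THEOREM 6.2. *There is a constant $C$ such that, for $n\log^Cn\le S\le n^2$, a deterministic one-pass algorithm with $S$ bits specifies a list of $O(n^3\log^2n/S)$ cuts containing a min-cut of the weighted input graph. In particular, $P_w(n,S)=\Omega(S/(n^3\log^2n))$.*

*Proof.* Run Figure 3. Each iteration of the inner loop removes an edge from $H$, so the loop ends. When it does, $H$ can be emptied by repeatedly deleting a vertex with fewer than $k$ neighbors, so it has fewer than $kn$ edges. We can therefore afford $k=\Theta(S/(n\log n))$.

Let $\ell$ be the total weight moved, so that $w=H+\ell$. The weight moved in one iteration is $k$-spread, and a sum of $k$-spread functions is $k$-spread. Hence Theorem 6.1 bounds the number of doubtful cuts by some $B=O(n^2\log n/k)$.

Order all cuts by the estimate $\hat w(A)=H(A)+\tilde\ell(A)$, breaking ties in a fixed way. The estimate satisfies
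$$w(A)-\ell(A)/25\le\hat w(A)\le w(A).$$
Suppose $A$ precedes the first min-cut in this order. Then $\hat w(A)\le c<w(A)$. This forces $\ell(A)>0$, and so
$$w(A)\le c+\ell(A)/25<c+\ell(A)/24 .$$
Thus $A$ is doubtful, and the first $B+1$ cuts include a min-cut. Choosing one of them at random gives the stated probability. ∎

## 7 Open Questions

Our bounds leave polylogarithmic gaps. In particular, we do not know whether one pass with $O(n\log n)$ bits can find a min-cut with probability $\omega(n^{-2})$.

For $r$-way cuts of weighted graphs with $r\ge3$, Corollaries 2.1 and 4.1 give the answer $\tilde\Theta(n^{-r})$ when memory is near-linear. The tradeoff for larger memory remains open. Settling it seems to require a multi-way counterpart of Theorem 6.1.

The limits of Section 4 also apply when edges may be deleted, but Figure 3 depends on weights only increasing. Is the success probability $\tilde\Omega(S/n^3)$ attainable in the presence of deletions?

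## References

[AD21] S. Assadi and A. Dudeja. "A simple semi-streaming algorithm for global minimum cuts". In *SOSA*, 2021.

[AEG+22] S. Apers, Y. Efron, P. Gawrychowski, T. Lee, S. Mukhopadhyay, and D. Nanongkai. "Cut query algorithms with star contraction". In *FOCS*, 2022.

[Ben95] A. A. Benczúr. "A representation of cuts within 6/5 times the edge connectivity with applications". In *FOCS*, 1995.

[BSS12] J. Batson, D. A. Spielman, and N. Srivastava. "Twice-Ramanujan sparsifiers". *SIAM Journal on Computing*, 41(6), 2012.

[DGL+25] M. Ding, A. Garces, J. Li, H. Lin, J. Nelson, V. Shah, and D. P. Woodruff. "Space complexity of minimum cut problems in single-pass streams". In *ITCS*, 2025.

[Fle01] T. Fleiner. "The size of 3-cross-free families". *Combinatorica*, 21(3):445–448, 2001.

[GHLL22] A. Gupta, D. G. Harris, E. Lee, and J. Li. "Optimal bounds for the $k$-cut problem". *Journal of the ACM*, 69(1), 2022. arXiv:2005.08301.

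[HL22] Z. He and J. Li. "Breaking the $n^k$ barrier for minimum $k$-cut on simple graphs". In *STOC*, 2022. arXiv:2111.03221.

[JFH21] E. Jenner, E. Fita Sanmartín, and F. A. Hamprecht. "Extensions of Karger's algorithm: why they fail in theory and how they are useful in practice". arXiv:2110.02750, 2021.

[Kar93] D. R. Karger. "Global min-cuts in $\mathcal{RNC}$, and other ramifications of a simple min-cut algorithm". In *SODA*, 1993.

[Kar00] D. R. Karger. "Minimum cuts in near-linear time". *Journal of the ACM*, 47(1), 2000.

[KK25] Y. Kenneth-Mordoch and R. Krauthgamer. "Cut-query algorithms with few rounds". arXiv:2506.20412, 2025.

[KW21] D. R. Karger and D. P. Williamson. "Recursive random contraction revisited". In *SOSA*, 2021.

[LNSW26] Y. P. Liu, H.-A. Nguyen, V. Shah, and D. P. Woodruff. "A nearly optimal min-cut algorithm for dynamic streams". arXiv:2610.34097, 2026.

[McG14] A. McGregor. "Graph stream algorithms: a survey". *SIGMOD Record*, 43(1), 2014.

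[MG82] J. Misra and D. Gries. "Finding repeated elements". *Science of Computer Programming*, 2, 1982.

[MN20] S. Mukhopadhyay and D. Nanongkai. "Weighted min-cut: sequential, cut-query, and streaming algorithms". In *STOC*, 2020.

[NI92] H. Nagamochi and T. Ibaraki. "A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph". *Algorithmica*, 7, 1992.

[NW61] C. St. J. A. Nash-Williams. "Edge-disjoint spanning trees of finite graphs". *Journal of the London Mathematical Society*, 36, 1961.

[NZ96] N. Nisan and D. Zuckerman. "Randomness is linear in space". *Journal of Computer and System Sciences*, 52(1), 1996.

[RSW18] A. Rubinstein, T. Schramm, and S. M. Weinberg. "Computing exact minimum cuts without knowing the graph". In *ITCS*, 2018.

[Zel11] M. Zelke. "Intractability of min- and max-cut in streaming graphs". *Information Processing Letters*, 111(3), 2011.
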